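\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bard}{\bar{d}}
\newcommand{\Oodd}{\Omega_{\mathrm{odd}}}

\begin{document}

\title{A Short Proof of Exact Recovery from Parity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $k$ unknown bits are to be determined from the parities of $n$ independent random subsets of average size $\bard$. The main theorem of Chung, Lee, Kim and Hero states that $n=O(\max\{k,(k\log k)/\bard\})$ parities suffice in two settings: when the subset sizes are at most $\log k$, and when they follow a truncated soliton distribution. We give a self-contained proof of about one page. It samples each subset with replacement and uses the fact that a repeated element cancels modulo two. The constants improve from $5\log 2$ to $5/2$ in the first setting, and from $68$ to any number above $10$ in the second. In the first setting the original statement omits a necessary condition, that some subset have odd size, and we show that nothing else is missing. The same calculation also gives almost exact recovery by belief propagation.
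\end{abstract}

\section{Introduction}\label{sec:intro}

We study the recovery of a vector $\bx\in\{0,1\}^k$ from random queries, each of which returns the XOR of a subset of the coordinates. The problem arises in crowdsourced labeling, in hypergraph clustering, and in rateless coding. Large subsets are costly to query, while small subsets must be queried many times before every coordinate has even been touched.

Chung, Lee, Kim and Hero~\cite{CLKH} quantified this trade-off. Their main theorem \cite[Theorem~1]{CLKH} asserts that maximum likelihood (ML) decoding recovers $\bx$ with high probability from $n$ queries of average size $\bard$ in each of the following cases:
\begin{enumerate}
\item all queries have size at most $\log k$, and $n\geq(5\log 2)(1+\epsilon)(k\log k)/\bard$;
\item the sizes follow a soliton distribution truncated at any $D\in\{2,\dots,k\}$, and $n=c_u\max\{k,(k\log k)/\bard\}$ for a universal constant $c_u$.
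\end{enumerate}
Their proof imports a three-case estimate for sums of products of binomial coefficients from Ahn, Lee and Suh~\cite{ALS}, and rewrites it in terms of the query size. It then splits a union bound into two ranges in the first case and four in the second, arriving at $c_u=68$ \cite[Appendices A--C]{CLKH}.

Two questions guide this paper. Can the imported estimate be replaced by a direct argument? And can the union bound be summed once, for both cases together? The answer to both is yes.

\subsection{Main Contributions}

First, we give a short proof of both cases (Theorem~\ref{thm:exact}). What has to be bounded from below is the probability that a query of size $d$ meets a fixed set in an odd number of elements. If the query is sampled with replacement, this probability has a closed form. The obvious way to return to sampling without replacement loses an additive term of order $d^2/k$. That is too much, since the probability itself can be as small as $d/k$. However, \emph{two equal draws cancel modulo two}, leaving the same experiment with $d-2$ draws. The loss is therefore only a factor $1-d^2/k$. With this estimate, both cases reduce to the fact that $\sum_{s=1}^{k-1}\binom{k}{s}^{-\epsilon}\to0$.

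Second, we correct the first case. As printed it is false, because queries of even size cannot distinguish $\bx$ from its complement. We show that the error probability equals the probability that all queries have even size, up to $O(k^{-\epsilon})$. This proves the original assertion in every instance in which it is true.

Third, a few more lines give the guarantee for belief propagation (BP) that accompanies the main theorem in~\cite{CLKH} (Theorem~\ref{thm:bp}). This part is not needed for Theorem~\ref{thm:exact}.

\subsection{Related Works}

\subsubsection{Planted Parity Problems}
Ahn, Lee and Suh~\cite{ALS} treat possibly noisy queries of a single size, which may grow with $k$. The constant $5\log2$ already appears in their Theorem~3. Kim and Chung~\cite{KC} find the sharp threshold for noisy queries whose size distribution does not depend on $k$. Both papers account for the ambiguity caused by even sizes: the first allows recovery up to complement, and the second assumes that odd sizes have positive probability.

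\subsubsection{Sparse Random Matrices}
Exact recovery means that the query matrix has full column rank over $\mathbb{F}_2$. A union bound over kernel vectors is the standard approach, and we keep it from~\cite{CLKH}. Cooper, Frieze and Pegden \cite[Theorem~1.3]{CFP} use it to locate the threshold for a fixed query size $d\geq3$. The shortest earlier parity estimate that we know is due to Ferber, Kwan and Sauermann \cite[Lemma~4.5]{FKS}. It uses a random pairing followed by a case analysis and applies to any modulus. It is stated for $d\to\infty$ with unspecified constants, whereas here we need small $d$ as well, and an explicit constant.

The formula for the parity of independent bits is classical; see Gallager~\cite{Gal}. Comparison with sampling with replacement is also a familiar device, used for sparse binary matrices by Darling, Penrose, Wade and Zabell~\cite{DPWZ}. What we add to these ingredients is the cancellation step in Lemma~\ref{lem:odd}.

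\subsubsection{Rateless Codes}
The soliton distribution is due to Luby~\cite{Luby}, and the BP analysis in~\cite{CLKH} follows his method of tracking the decoder step by step. We look only at the final state, through the stopping sets of Di, Proietti, Telatar, Richardson and Urbanke~\cite{DPTRU}. We also use the giant component formed by the queries of size two, whose role in rateless codes is well known; see, e.g.,~\cite{ES}.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the queries and the decoders, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the complete proofs, which rely on none of the cited results. Section~\ref{sec:con} concludes.

\subsection{Notations}
We write $[k]=\{1,\dots,k\}$, and logarithms are natural. Limits are taken as $k\to\infty$. The number $\epsilon>0$ is fixed, and every other parameter may depend on $k$. In our theorems and proofs, constants hidden in $O(\cdot)$ depend only on $\epsilon$. We use the standard bounds $\binom{k}{t}\leq\min\{k^t,\,2^k,\,(ek/t)^t\}$.

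\section{Model: Random Parity Queries}\label{sec:model}

The model is that of~\cite{CLKH}. Let $(\Omega_1,\dots,\Omega_D)$ be a probability distribution, with $D\leq k$. A \emph{query} $Q$ has degree $d$ with probability $\Omega_d$, and given its degree it is a uniformly random $d$-element subset of $[k]$. The decoder sees $n$ independent queries $Q_1,\dots,Q_n$ together with the answers $y_i=\sum_{j\in Q_i}x_j \bmod 2$. Put
\[
\bard=\sum_{d}d\,\Omega_d,\qquad \Oodd=\sum_{d\text{ odd}}\Omega_d .
\]
The mean $\bard$ is called the \emph{query difficulty}. The \emph{soliton distribution} with maximum degree $D\in\{2,\dots,k\}$ is
\begin{equation}\label{eq:sol}
\Omega_1=\frac1D,\qquad \Omega_d=\frac{1}{d(d-1)}\quad(2\leq d\leq D).
\end{equation}

The \emph{ML decoder} solves the $n$ linear equations and declares an error if the solution is not unique. We write $P_e^{(k)}$ for the probability of this event, which does not depend on $\bx$. For uniformly distributed $\bx$, every decoder errs with probability at least $P_e^{(k)}/2$. \emph{Exact recovery} means that $P_e^{(k)}\to0$.

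The \emph{BP decoder} repeatedly finds a query containing exactly one variable that is still unknown, and solves for that variable. It halts when there is no such query.

\section{Main Results}\label{sec:main}

\subsection{Exact Recovery}

\begin{theorem}\label{thm:exact}
{\it
Fix $\epsilon>0$.
\begin{enumerate}
\item For every degree distribution with $D\leq\log k$ and every
\begin{equation}\label{eq:n1}
n\geq\frac52(1+\epsilon)\frac{k\log k}{\bard},
\end{equation}
we have $P_e^{(k)}=(1-\Oodd)^n+O(k^{-\epsilon})$. In particular, exact recovery holds if and only if $n\Oodd\to\infty$. Whatever the value of $\Oodd$, with probability $1-O(k^{-\epsilon})$ every solution is $\bx$ or its complement.
\item For the soliton distribution~\eqref{eq:sol} with any $D\in\{2,\dots,k\}$ and every
\begin{equation}\label{eq:n2}
n\geq10(1+\epsilon)\max\left\{k,\frac{k\log k}{\bard}\right\},
\end{equation}
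we have $P_e^{(k)}=O(k^{-\epsilon})$.
\end{enumerate}
}
\end{theorem}

Section~\ref{sec:proof1} gives the proof. Since $5/2<5\log2$, condition~\eqref{eq:n1} is weaker than the one in~\cite{CLKH}. Part~2 shows that every $c_u>10$ is admissible.

\begin{remark}
The condition $n\Oodd\to\infty$ is absent from \cite[Theorem~1]{CLKH}, but no proof can avoid it. If $\Omega_2=1$, for example, then $\bx$ and its complement give the same answers for every $n$. The omission arises in \cite[Section~IV-B]{CLKH}, where a sum over weights $1\leq s\leq k$ is replaced by twice the sum over $1\leq s\leq k/2$. This drops the term $s=k$, which equals $(1-\Oodd)^n$.
\end{remark}

\subsection{Almost Exact Recovery}

If a fraction $\delta$ of the variables may stay unknown, then $\log k$ in~\eqref{eq:n2} can be replaced by $\log(1/\delta)$, and BP decoding suffices once it is able to start.

\begin{theorem}\label{thm:bp}
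{\it
Fix $\epsilon>0$ and let $1/k\leq\delta\leq1/2$. For the soliton distribution~\eqref{eq:sol} with any $D\in\{2,\dots,k\}$ and every
\begin{equation}\label{eq:n3}
n\geq10(1+\epsilon)\max\left\{k,\frac{k\log(1/\delta)}{\bard}\right\},
\end{equation}
the BP decoder leaves $\delta k$ or more variables unknown with probability at most $e^{-n/(2D)}+O(k^{-\epsilon})$.
}
\end{theorem}

Section~\ref{sec:proof2} gives the proof. Theorem~\ref{thm:bp} yields the soliton assertion of \cite[Theorem~3]{CLKH} whenever $n/D\to\infty$, and so for every $D=o(k)$. This proviso is necessary: with probability $(1-1/D)^n\geq4^{-n/D}$ there is no query of degree one, and then BP recovers nothing.

\section{Proof of Main Results}\label{sec:proof}

Throughout, we may assume that $k$ is large enough that $\log k$ and $\lceil k^{1/3}\rceil$ are at most $\sqrt{k}/4$.

\subsection{Proof of Theorem~\ref{thm:exact}: Exact Recovery by ML Decoding}\label{sec:proof1}

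Call a nonempty set $S\subseteq[k]$ \emph{hidden} if every $|Q_i\cap S|$ is even. Flipping the bits of $\bx$ in $S$ preserves all the answers exactly when $S$ is hidden. Thus $P_e^{(k)}$ is the probability that some set is hidden. The set $[k]$ is hidden with probability $(1-\Oodd)^n$. For the soliton distribution this is at most $(5/6)^k$, because $n\geq k$ and either $\Omega_1=1/2$ or $\Omega_3=1/6$. So in both parts it remains to show that the probability that some \emph{proper} subset is hidden is $O(k^{-\epsilon})$.

For $|S|=s$, let $p_s=\Pr(|Q\cap S|\text{ is odd})$. It is enough to prove that
\begin{equation}\label{eq:goal}
np_s\geq(1+\epsilon)\log\binom{k}{s}\qquad(1\leq s\leq k-1).
\end{equation}
Indeed, by the union bound the probability in question is then at most
\begin{equation}\label{eq:sum}
\sum_{s=1}^{k-1}\binom{k}{s}e^{-np_s}\leq\sum_{s=1}^{k-1}\binom{k}{s}^{-\epsilon}=O(k^{-\epsilon}).
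\end{equation}
For the last step, take $\ell=\lceil1+1/\epsilon\rceil$. Each term with $\ell\leq s\leq k-\ell$ is at most $\binom{k}{\ell}^{-\epsilon}=O(k^{-1-\epsilon})$. There are fewer than $2\ell$ other terms, each at most $k^{-\epsilon}$.

Both cases of~\eqref{eq:goal} come from one estimate.

\begin{lemma}\label{lem:odd}
{\it
Let $S\subseteq[k]$ have size $s$, and put $t=\min\{s,k-s\}$. If $Q$ is a uniformly random $d$-element subset of $[k]$ with $1\leq d\leq\sqrt{k}/4$, then
\[
\Pr(|Q\cap S|\text{ is odd})\geq\frac25\min\left\{\frac{td}{k},1\right\}.
\]
}
\end{lemma}

\begin{IEEEproof}
Draw $u_1,\dots,u_d$ independently and uniformly from $[k]$, and let $N$ count the draws that land in $S$. With $\lambda=1-2s/k$ we have $\E[(-1)^N]=\lambda^d$, so $N$ is odd with probability
\[
a_d=\tfrac12(1-\lambda^d).
\]
Fix $i<j$. Given $u_i=u_j$, these two draws contribute $0$ or $2$ to $N$, and the other $d-2$ draws are still independent and uniform. Hence, with $a_0=0$,
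\[
\Pr(N\text{ is odd and }u_i=u_j)=\frac{a_{d-2}}{k}\leq\frac{2a_d}{k}.
\]
The inequality holds because $a_{d-2}\leq a_d$ if $\lambda^d>0$, and $2a_d\geq1$ otherwise. Conditioned on being distinct, the draws form a uniformly random $d$-element set. Therefore
\[
\Pr(|Q\cap S|\text{ is odd})\geq\Pr(N\text{ is odd and the draws are distinct})\geq a_d-\binom d2\frac{2a_d}{k}\geq\frac{15}{16}a_d.
\]
Finally, $\lambda^d\leq(1-2t/k)^d\leq e^{-2td/k}$, and concavity gives $1-e^{-2z}\geq(1-e^{-2})\min\{z,1\}$ for $z\geq0$. The lemma follows, since $\frac{15}{32}(1-e^{-2})>\frac25$.
\end{IEEEproof}

Now fix $1\leq s\leq k-1$ and keep $t=\min\{s,k-s\}$, so that $\binom ks=\binom kt$.

{\bf Case 1: $D\leq\log k$.} For every $d\leq\log k$,
\[
\min\left\{\frac{td}{k},1\right\}\geq\frac{d}{k\log k}\min\{t\log k,\,k\}\geq\frac{d}{k\log k}\log\binom kt.
\]
Averaging Lemma~\ref{lem:odd} over the degree gives $p_s\geq\frac{2\bard}{5k\log k}\log\binom kt$. Thus~\eqref{eq:n1} implies~\eqref{eq:goal}.

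{\bf Case 2: the soliton distribution.} Put
\begin{equation}\label{eq:mh}
r=\frac kt\geq2,\qquad m=\min\{D,\lceil r^{1/3}\rceil\},\qquad h=\sum_{d=2}^{m}d\,\Omega_d=\sum_{j=1}^{m-1}\frac1j.
\end{equation}
Then $2\leq m\leq r$, $m\leq\sqrt k/4$, and $h\geq\max\{1,\log m\}$. Applying Lemma~\ref{lem:odd} to the degrees $2,\dots,m$ and discarding the others, we get
\begin{equation}\label{eq:ps}
p_s\geq\frac{2th}{5k}.
\end{equation}
If $m<D$, then $\log r\leq3\log m\leq3h$. If $m=D$, then $\bard=h+1/D\leq3h$. Either way $\log r\leq3h\max\{1,(\log r)/\bard\}$, and so
\begin{equation}\label{eq:entropy}
\log\binom kt\leq t(1+\log r)\leq4th\max\left\{1,\frac{\log r}{\bard}\right\}.
\end{equation}
Since $r\leq k$, the bounds \eqref{eq:n2}, \eqref{eq:ps} and \eqref{eq:entropy} give~\eqref{eq:goal}. This proves Theorem~\ref{thm:exact}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:bp}: Almost Exact Recovery by BP Decoding}\label{sec:proof2}

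Let $U$ be the set of variables still unknown when BP halts. It is a stopping set, meaning that no query meets it in exactly one element.

We first rule out $\delta k\leq|U|\leq k/2$. Fix a set $S$ of size $t\in[\delta k,k/2]$, and define $r,m,h$ by~\eqref{eq:mh}. Note that $m-1\leq r/2$, since $m=2$ for $r\leq8$ and $r^{1/3}\leq r/2$ for $r>8$. For a query $Q$ of degree $d\leq m$, the count $X=|Q\cap S|$ satisfies
\[
\Pr(X=1)\geq\E[X-X(X-1)]\geq\frac dr-\frac{d(d-1)}{r^2}\geq\frac{td}{2k}.
\]
So a random query meets $S$ exactly once with probability at least $th/(2k)$. Because $r\leq1/\delta$, the bounds \eqref{eq:n3} and \eqref{eq:entropy} give $nth/(2k)\geq(1+\epsilon)\log\binom kt$. Summing as in~\eqref{eq:sum}, we find that $\Pr(\delta k\leq|U|\leq k/2)=O(k^{-\epsilon})$.

We next rule out $|U|>k/2$. View the queries of degree two as the edges of a graph on $[k]$. Suppose that every component has fewer than $k/2$ vertices. Collecting components until their total size first reaches $k/4$ gives a set of size $s\in[k/4,3k/4]$ that no edge leaves. For a fixed set of such a size, a random query is an edge leaving it with probability
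\[
\Omega_2\,\frac{s(k-s)}{\binom k2}\geq\frac{s(k-s)}{k^2}\geq\frac3{16}.
\]
Hence there is a component $C$ with $|C|\geq k/2$, except with probability at most $2^ke^{-3n/16}\leq e^{-k}$.

Condition on the degrees of all the queries and on the graph. If $n_1$ queries have degree one, they all miss $C$ with probability at most $2^{-n_1}$, and
\[
\E[2^{-n_1}]=\left(1-\frac1{2D}\right)^n\leq e^{-n/(2D)}.
\]
If one of them lands in $C$, then BP recovers all of $C$ along its edges, so $|U|\leq k/2$. Adding the three exceptional probabilities proves Theorem~\ref{thm:bp}. \hfill$\blacksquare$

\section{Conclusions}\label{sec:con}

The exact recovery theorem of~\cite{CLKH}, with its necessary parity condition, follows from a union bound and the cancellation of repeated draws modulo two. The inequality that handles the soliton distribution also controls the stopping sets of the BP decoder.

We have not optimized the constants. The simulations in~\cite{CLKH} suggest that for the soliton distribution the transition occurs near $n=(k\log k)/\bard$. It would be interesting to have an equally short proof of that sharper statement, uniformly in $D$.

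\end{document}
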